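\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{obj}{Objective}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Time-Averaging Proof of the Input Shaping Theorem for Brayton-Moser Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives an elementary proof of the input shaping theorem of Kosaraju, Cucuzzella, Scherpen and Pasumarthy for Resistive-Inductive-Capacitive (RLC) and averaged switched RLC (s--RLC) circuits with linear elements. Along a bounded solution, the derivative of the mixed potential has zero time average. This forces the inductive and capacitive parts of the Krasovskii storage function to balance on average, so that damping either one is enough. The observation replaces LaSalle's invariance principle and the case-by-case study of invariant sets. Boundedness is derived from the original damping and rank conditions. For s--RLC circuits, the rank condition, when needed, is understood to hold on a closed set containing the values of the input. An example shows that the statement is false without closedness.
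\end{abstract}

\section{Introduction}

Passivity-based control regulates a system by giving the closed loop a storage function that is smallest at the desired operating point and cannot increase without external supply. Convergence requires a further argument, because the dissipation usually involves only some of the variables. In an ideal power converter, for instance, the load damps the capacitor while the inductor is lossless.

For Resistive-Inductive-Capacitive (RLC) and switched RLC (s--RLC) circuits in Brayton-Moser (BM) form, Kosaraju, Cucuzzella, Scherpen and Pasumarthy~\cite{KCSP} use a Krasovskii storage function, which is quadratic in the derivatives of the currents and voltages. Their central result is the \emph{input shaping} theorem, stated as \cite[Theorem~3]{KCSP} for RLC circuits and as \cite[Theorem~4]{KCSP} for s--RLC circuits. It says that a first-order dynamic controller makes the closed loop passive and, under any of three damping and rank conditions, steers it to the operating point.

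The proof in~\cite{KCSP} applies LaSalle's invariance principle to a differentially extended system and identifies the largest invariant set under each condition. The later treatments known to us follow the same route. Local results for more general systems are obtained from the invariance principle in \cite[Theorem~6]{KKS19}, \cite[Theorem~1]{CLKKS} and \cite[Theorem~3.1 and Corollary~3.2]{KKS21}. In~\cite{KKS21}, the identification of the invariant set becomes a detectability hypothesis. The version in \cite[Proposition~2.4]{KMC} assumes detectability and a compact invariant set.

\subsection{Motivation and Main Contributions}

These arguments make no use of the mixed potential $P$ in the convergence step. Yet, for a constant input, $\dot P$ is twice the \emph{difference} of the two terms whose \emph{sum} is the Krasovskii storage function. Since the derivative of a bounded function averages to zero, the damped term controls the undamped one. We show that this remains true in closed loop. The contributions are the following:
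\begin{itemize}
\item[(i)] One short argument proves the theorem for both circuit classes and all three conditions. Its convergence step uses only the fundamental theorem of calculus and the Cauchy-Schwarz inequality. It needs no limit sets, detectability analysis or Barbalat's lemma.
\item[(ii)] The proof includes the boundedness of solutions, which the invariance principle also requires and which is not verified in~\cite{KCSP}. The rank conditions, imposed on a closed set containing the input values, serve only to invert one matrix.
\item[(iii)] Two hypotheses of~\cite{KCSP} are dropped: the controllability condition \cite[Assumption~6]{KCSP} and the additional rank condition in part~(c) of the theorem.
\end{itemize}

The ingredients have precedents. The controller, the storage function and the computation behind its dissipation identity are those of~\cite{KCSP}, and we repeat that computation below. Combining $P$ with a quadratic form in its gradient goes back to Brayton and Moser~\cite{BM}; see also~\cite{JOS}. The closest argument we know is that of Seung \cite[Theorem~1]{Seung}, which builds on~\cite{SRLH}. It treats gradient descent-ascent without a controller by adding a suitable multiple of the potential to the squared velocity and then appealing to the invariance principle. Averaging the derivative of a bounded quantity is the device of Clausius' virial theorem~\cite{Clausius}, and similar balance arguments are standard for damped wave equations (see for instance~\cite{HZ}). What we add is their use for the input shaping loop.

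\subsection{Outline}
Section~II fixes the model and the controller. Section~III contains the theorem and its entire proof. Section~IV treats power converters and a counterexample, and Section~V concludes. The Appendix, on which nothing else depends, applies the same idea to output shaping.

\subsection{Notation}
We write $(p,q)$ for the column obtained by stacking $p$ and $q$, and $\|p\|$ for the Euclidean norm. For a symmetric matrix $K$, the symbols $K>0$ and $K\ge0$ indicate positive definiteness and semi-definiteness, and $\|p\|_K^2:=p^\top Kp$. The derivative with respect to the $j$th input is denoted by $\partial_j$. Solutions are taken on their maximal forward interval of existence.

\section{Preliminaries and Problem Formulation}

\subsection{Non-Switched and Switched Electrical Circuits}
Let $I\in\R^\sigma$ collect the inductor currents, $V\in\R^\rho$ the capacitor voltages and $u\in\R^m$ the inputs. We study
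\begin{equation}\label{plant}
\begin{aligned}
-L\dot I&=RI+\Gamma(u)V-b(u)\\
C\dot V&=\Gamma^\top(u)I-GV,
\end{aligned}
\end{equation}
where $\Gamma$ and $b$ are affine functions on $\R^m$. An RLC circuit has constant $\Gamma$ and $b(u)=Bu$. An averaged s--RLC circuit with scalar duty cycle $u$ and constant source $V_s$ has
\begin{align*}
\Gamma(u)&=u\Gamma_1+(1-u)\Gamma_0,\\
b(u)&=\big(uB_1+(1-u)B_0\big)V_s.
\end{align*}

\begin{assumption}[Circuit elements]\label{as1}
The matrices $L>0$, $C>0$, $R\ge0$ and $G\ge0$ are constant.
\end{assumption}

Put $x=(I,V)$, $Q=\diag\{-L,C\}$ and $\beta(u)=(b(u),0)$. With the sources included, the mixed potential and its Hessian in $x$ are
\begin{gather*}
P(x,u)=I^\top\big(\Gamma(u)V-b(u)\big)+\tfrac12\|I\|_R^2-\tfrac12\|V\|_G^2,\\
\A(u)=\begin{bmatrix}R&\Gamma(u)\\ \Gamma^\top(u)&-G\end{bmatrix},
\end{gather*}
and \eqref{plant} takes the BM form
\begin{equation}\label{BM}
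Q\dot x=\nabla_xP(x,u)=\A(u)x-\beta(u).
\end{equation}

\subsection{Problem Formulation}

\begin{assumption}[Feasibility]\label{as2}
The desired point $\bar x=(\bar I,V^\star)$ is a steady state for a constant input $\bar u$, that is, $\A(\bar u)\bar x=\beta(\bar u)$.
\end{assumption}

The input shaping controller of~\cite{KCSP} is
\begin{equation}\label{ctrl}
k_d\dot u=\mu-k_i(u-\bar u)-y,
\end{equation}
where $k_d,k_i>0$, $\mu$ is an external input, and $y\in\R^m$ has entries
\begin{equation}\label{y}
y_j=\dot V^\top(\partial_j\Gamma)^\top I-\dot I^\top\big((\partial_j\Gamma)V-\partial_jb\big).
\end{equation}
For RLC circuits this is $y=B^\top\dot I$. For s--RLC circuits it is the output of \cite[Proposition~2]{KCSP}. The associated storage function is
\begin{equation}\label{Sd}
S_d=\tfrac12\|\dot I\|_L^2+\tfrac12\|\dot V\|_C^2+\tfrac{k_i}{2}\|u-\bar u\|^2.
\end{equation}
By \eqref{plant}, $y$ and $S_d$ are polynomials in $(x,u)$, so \eqref{plant}, \eqref{ctrl} is an ordinary differential equation in $(x,u)$. The extended system of~\cite{KCSP} appends the time derivative of \eqref{plant} and has the same solutions.

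\begin{obj}[Regulation]\label{obj}
For $\mu=0$, $(x(t),u(t))\to(\bar x,\bar u)$ as $t\to\infty$. In particular, $V(t)\to V^\star$.
\end{obj}

\section{The Proposed Approach}

\subsection{Time Averages}
For continuous functions $f,g$ on $[0,\infty)$, write $f\sim g$ if
\[
\lim_{T\to\infty}\frac1T\int_0^T(f-g)\,dt=0.
\]
We use two rules, which are the fundamental theorem of calculus and the Cauchy-Schwarz inequality, respectively:
\begin{itemize}
\item[(A)] If $f$ is bounded and of class $C^1$, then $\dot f\sim0$.
\item[(B)] If $\|z\|^2\sim0$ and $w$ is bounded, then $w^\top z\sim0$.
\end{itemize}

\subsection{Input Shaping}

\begin{theorem}[Input shaping for RLC and s--RLC circuits]\label{main}
Under Assumptions~\ref{as1} and~\ref{as2}, the closed loop \eqref{plant}, \eqref{ctrl} has the following properties:
\begin{itemize}
\item[(a)] The map $\mu\mapsto\dot u$ is passive, with storage function $S_d$.
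\item[(b)] Let $\mu=0$, let $U\subseteq\R^m$ be a closed set containing $\bar u$ (possibly $U=\R^m$), and assume one of the conditions
\begin{itemize}
\item[(i)] $R>0$ and $G>0$;
\item[(ii)] $R>0$ and $\Gamma(u)$ has full column rank on $U$;
\item[(iii)] $G>0$ and $\Gamma^\top(u)$ has full column rank on $U$.
\end{itemize}
Then every solution whose input stays in $U$ exists for all $t\ge0$, is bounded, and satisfies
\begin{equation}\label{limits}
\dot I\to0,\quad\dot V\to0,\quad\dot u\to0,\quad u\to\bar u.
\end{equation}
\item[(c)] Under the hypotheses of (b), these solutions converge to $(\bar x,\bar u)$, which is the only closed-loop equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Differentiate the two lines of \eqref{plant}, multiply them by $-\dot I^\top$ and $\dot V^\top$, and add. The terms $\dot I^\top\Gamma(u)\dot V$ cancel, leaving
\begin{equation}\label{open}
\dot I^\top L\ddot I+\dot V^\top C\ddot V=-\|\dot I\|_R^2-\|\dot V\|_G^2+y^\top\dot u.
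\end{equation}
Adding $k_i(u-\bar u)^\top\dot u$ and using \eqref{ctrl}, we get
\begin{equation}\label{diss}
\dot S_d=-\|\dot I\|_R^2-\|\dot V\|_G^2-k_d\|\dot u\|^2+\mu^\top\dot u\le\mu^\top\dot u.
\end{equation}

(b) \emph{Boundedness.} Since $S_d$ does not increase, $\dot x$ is bounded and $u$ stays in a compact subset of $U$. If $\A(u)(p,q)=0$, multiplication by $(p,-q)^\top$ gives $\|p\|_R^2+\|q\|_G^2=0$. Hence $Rp$ and $Gq$ vanish, and then so do $\Gamma(u)q$ and $\Gamma^\top(u)p$. Each of (i)--(iii) now forces $(p,q)=0$. Thus $\A^{-1}$ exists and is continuous on $U$, and
\begin{equation}\label{state}
x=\A(u)^{-1}\big(Q\dot x+\beta(u)\big)
\end{equation}
is bounded. In particular, the solution exists for all $t\ge0$.

\emph{Averaging.} By (A), $\dot S_d\sim0$, so each of the three dissipation terms in \eqref{diss} averages to zero. By \eqref{BM} and the chain rule,
\begin{equation}\label{Pdot}
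\dot P=\|\dot V\|_C^2-\|\dot I\|_L^2+(\nabla_uP)^\top\dot u.
\end{equation}
Here $\dot P\sim0$ by (A) and $(\nabla_uP)^\top\dot u\sim0$ by (B). Therefore
\begin{equation}\label{balance}
\|\dot I\|_L^2\sim\|\dot V\|_C^2.
\end{equation}
As $R>0$ or $G>0$, one side of \eqref{balance} averages to zero, hence both do. Since $x$ is bounded, \eqref{ctrl} and \eqref{y} give $\|u-\bar u\|^2\le c(\|\dot x\|^2+\|\dot u\|^2)$ for some constant $c$. Thus $S_d\sim0$ and, $S_d$ being nonincreasing,
\[
0\le S_d(T)\le\frac1T\int_0^TS_d\,dt\to0.
\]
So $\dot x\to0$ and $u\to\bar u$, and then $\dot u\to0$ by \eqref{ctrl}.

(c) Letting $t\to\infty$ in \eqref{state} gives $x\to\A(\bar u)^{-1}\beta(\bar u)=\bar x$. At any equilibrium $y=0$, so $u=\bar u$ by \eqref{ctrl} and $x=\bar x$ by \eqref{state}.
\end{proof}

\begin{remark}[Relation to the original statements]
For RLC circuits $\Gamma$ is constant, and $U=\R^m$ gives \cite[Theorem~3]{KCSP} for every initial condition. The same choice gives \cite[Theorem~4]{KCSP} under condition~(i). For conditions (ii) and (iii), that theorem does not say for which $u$ the rank condition is required. If it is required for all real $u$, take $U=\R$; again every solution converges. If it is required for all duty cycles, with the model considered for $u\in[0,1]$, take $U=[0,1]$. If it is required only at the values $u(t)$, the statement is false by Proposition~\ref{counter} below.
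\end{remark}

\begin{remark}[Bounded solutions need no rank condition on $U$]
The averaging step uses only boundedness and the fact that $R>0$ or $G>0$. Under this damping condition alone, every bounded solution with $\mu=0$ therefore satisfies \eqref{limits}. If $\A(\bar u)$ is nonsingular, as assumed in part~(c) of the original theorem, then \eqref{state} holds for large $t$ and $x\to\bar x$. Hence every solution in a compact invariant set, which is the setting of LaSalle's principle, is covered however the rank condition is read.
\end{remark}

\section{Application to DC-DC Power Converters}
Throughout this section $\sigma=\rho=m=1$, $R=0$, $G>0$, $\mu=0$ and $\bar u\in(0,1)$, and Assumptions~\ref{as1} and~\ref{as2} are in force. As in~\cite{KCSP}, the controller is not saturated.

\subsection{Buck, Boost and Buck-Boost Converters}
The buck converter has $\Gamma=1$. The boost and buck-boost converters have $\Gamma(u)=1-u$.

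\begin{corollary}[Input shaping for the basic converters]
With the controller \eqref{ctrl}, the buck converter meets Objective~\ref{obj} from every initial condition. The boost and buck-boost converters meet it whenever $S_d(0)<\frac{k_i}{2}(1-\bar u)^2$.
\end{corollary}
\begin{proof}
By \eqref{diss}, the input stays in the closed interval $U=\{u:k_i(u-\bar u)^2\le2S_d(0)\}$. In each case $\Gamma$ has no zero on $U$, so Theorem~\ref{main} applies with condition~(iii).
\end{proof}

\subsection{A Converter With a Singular Duty Cycle}
The next example shows that the set $U$ in Theorem~\ref{main} has to be closed.

\begin{proposition}[Full rank along a solution is not enough]\label{counter}
Let $L=C=G=k_i=k_d=1$, $b=1$, $\Gamma(u)=1-2u$ and $(\bar I,V^\star,\bar u)=(4,2,\frac14)$. The solution of \eqref{plant}, \eqref{ctrl} starting at $(I,V,u)=(4,-2,\frac34)$ exists for all $t\ge0$ and satisfies $\frac12<u(t)\le\frac34$. Thus $\Gamma(\bar u)\ne0$ and $\Gamma(u(t))\neq0$ for all $t$, but $u\not\to\bar u$.
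\end{proposition}
\begin{proof}
Initially $\dot x=0$, so $S_d(t)\le S_d(0)=\frac18$. Hence $\|\dot x\|\le\frac12$ and $|u-\frac14|\le\frac12$, which excludes escape in finite time. At $u=\frac12$, \eqref{plant} would give $\dot I=1$, so this value is never reached.
\end{proof}

For the same reason the solution avoids $x=0$, so the controllability condition \cite[Assumption~6]{KCSP} holds along it.

\section{Conclusions and Future Works}
The input shaping theorem, with its rank conditions taken on a closed set of inputs, follows from averaging the identities \eqref{diss} and \eqref{Pdot}. The proof separates the roles of the hypotheses:
\begin{itemize}
\item[(i)] Damping all the inductors, or all the capacitors, gives the limits \eqref{limits} for every bounded solution.
\item[(ii)] Invertibility of $\A(u)$ gives boundedness and identifies the limit of the state.
\end{itemize}
The argument does not cover circuits in which both $R$ and $G$ are singular, such as the \'Cuk converter, which also lie outside conditions (i)--(iii). It would be interesting to find a balance like \eqref{balance} for them.

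\appendix[Output Shaping]
Averaging also applies to the other controller of~\cite{KCSP}. Let $\Omega$ be an open set containing $\bar x$, and let $\lambda:\Omega\to\R\setminus\{0\}$ and $\gamma:\Omega\to\R^m$ be $C^1$ functions with $\dot\gamma=\lambda y$ along \eqref{plant}. With $e=\gamma(x)-\gamma(\bar x)$ and $k_d,k_i>0$, the output shaping controller is
\begin{equation}\label{out}
\dot u=\lambda(\mu-k_ie-k_d\dot e).
\end{equation}
For RLC circuits, $\Omega=\R^{\sigma+\rho}$, $\lambda=1$ and $\gamma=B^\top I$.

\begin{proposition}[Output shaping]\label{outprop}
Under Assumptions~\ref{as1} and~\ref{as2}, the closed loop \eqref{plant}, \eqref{out} is passive from $\mu$ to $\dot e$. If $\mu=0$ and $G>0$, then:
\begin{itemize}
\item[(a)] Every solution that stays in a compact subset of $\Omega\times\R^m$ satisfies $(\dot I,\dot V,\dot u,e)\to0$.
\item[(b)] For an RLC circuit, all solutions do so, provided that $B$ has full column rank and either $R>0$ or $\Gamma^\top$ has full column rank.
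\end{itemize}
\end{proposition}
\begin{proof}
Let $S_o=\frac12\big(\|\dot I\|_L^2+\|\dot V\|_C^2+k_i\|e\|^2\big)$. By \eqref{open},
\[
\dot S_o=-\|\dot I\|_R^2-\|\dot V\|_G^2-k_d\|\dot e\|^2+\mu^\top\dot e,
\]
which proves passivity.

(a) Rule (A) gives $\|\dot V\|^2\sim0$ and $\|\dot e\|^2\sim0$, hence $\|y\|^2\sim0$. The vector $h=\nabla_uP$ satisfies $\dot h_j=2I^\top(\partial_j\Gamma)\dot V-y_j$, so $h^\top\dot u\sim-\dot h^\top u\sim0$ by (A) and (B). Then \eqref{Pdot} gives \eqref{balance}, and $\|\dot x\|^2\sim0$. By \eqref{out} and the same two rules,
\[
k_i\|e\|^2=-\frac{e^\top\dot u}{\lambda}-k_de^\top\dot e\sim u^\top\frac{d}{dt}\frac{e}{\lambda}\sim0,
\]
since $e/\lambda$ is a $C^1$ function of $x$. Thus the nonincreasing function $S_o$ averages to zero and so tends to zero. Finally, $\dot u\to0$ by \eqref{out}.

(b) Here $S_o$ is a nonnegative quadratic form in $(p,q,w)=(I-\bar I,V-V^\star,u-\bar u)$. If it vanishes, then $Rp+\Gamma q=Bw$, $\Gamma^\top p=Gq$ and $B^\top p=0$, whence $\|p\|_R^2+\|q\|_G^2=0$. This gives $q=0$, then $p=0$, then $w=0$. So $S_o$ is positive definite and its sublevel sets are compact.
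\end{proof}

Proposition~\ref{outprop} contains \cite[Theorem~1]{KCSP}. It gives the convergence statement of \cite[Theorem~2]{KCSP} only for solutions confined to a compact set, a restriction that is implicit in the use of LaSalle's principle there. We make no claim about boundedness for s--RLC circuits under output shaping.

\end{document}
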